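# Gaussian fluctuations of smoothed eigenvalue counts in sparse non-Hermitian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be the weighted adjacency matrix of an Erdős–Rényi graph with $N$ vertices and fixed mean degree $c\neq1$. The two directions of each edge carry i.i.d. real couplings with bounded density and finite variance. We prove a central limit theorem for $\ln|\det(z-A)|$ at every $z\ne0$, and for the number of eigenvalues in any bounded domain whose boundary is smoothed on an arbitrarily small fixed scale. The variance divided by $N$ converges to an explicit functional of the cavity solution. This establishes the smoothed form of a replica prediction of Ramos Sánchez, Guzmán-González, Pérez Castillo and Metz, with one sign corrected. The main step is a stability estimate for the cavity equations that holds as the regularizer vanishes, with no assumption about localization of eigenvectors. Sharp contours and large deviations are not covered.

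***Introduction.*** The fluctuations of the number of eigenvalues in a region measure how rigid a spectrum is. Dense non-Hermitian matrices with i.i.d. entries are very rigid. Their smooth linear statistics have Gaussian fluctuations of order one [1,2], and their number variance is much smaller than the mean [3].

Models of ecosystems and neural networks instead lead to matrices with a bounded mean number of entries per row. Their spectra are computed with the cavity method [4,5]. Ramos Sánchez, Guzmán-González, Pérez Castillo and Metz [6] used replicas to extend this theory to the number statistics of random graphs with asymmetric couplings. They predicted a variance $\kappa_2N$ and expressed $\kappa_2$ through a self-consistent equation for $2\times2$ matrices.

That calculation takes $N\to\infty$ at a positive regularizer $\eta$, and sends $\eta\to0$ afterwards. The eigenvalues are described by the opposite order of limits. Exchanging the limits is difficult even for the mean spectral density, where an error $o(N)$ in the log-determinant is acceptable. For i.i.d. Bernoulli matrices of fixed mean degree this was achieved by Sah, Sahasrabudhe and Sawhney [7]. A fluctuation theorem requires precision $o(\sqrt N)$. At fixed mean degree such theorems are known for smooth statistics of Hermitian matrices [8,9] and for the rank [10]. To our knowledge, none was available for non-analytic statistics of the ensemble of [6].

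In this work we justify the exchange of limits at the scale of the fluctuations. Numerical work indicates that these spectra contain both localized and extended eigenvectors (see [6] and references therein). Our argument treats all $z\neq0$ together, without deciding which kind occurs.

***The ensemble and the number statistics.*** Let $A_{ij}=c_{ij}J_{ij}$. Here $c_{ii}=0$, and the $c_{ij}=c_{ji}$, $i<j$, are independent Bernoulli variables of mean $c/N$. The couplings $J_{ij}$, $i\ne j$, are real, i.i.d. and independent of the graph. We assume throughout that

$$c\in(0,\infty)\setminus\{1\}\text{ is fixed},\qquad J_{ij}\text{ has a fixed bounded density }p_J,\qquad\langle J_{ij}^2\rangle<\infty. \tag{1}$$

This includes the Gaussian ensembles simulated in [6].

Call $f$ *admissible* if $f(\lambda)=\int\ln|z-\lambda|\,dm(z)$, where $m$ is a finite signed measure on $\mathbb C\setminus\{0\}$ with $\int|\ln|z||^k\,d|m|<\infty$ for all $k$. Writing $\lambda_i$ for the eigenvalues of $A$, set

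$$\mathcal N_A(f)=\sum_{i=1}^Nf(\lambda_i)=\int U(z)\,dm(z),\qquad U(z)=\ln|\det(z-A)|. \tag{2}$$

Point masses give the log-determinant. Every real $f\in C_c^2(\mathbb C)$ is admissible, with $m=\Delta f/2\pi$. In particular, so is the mollified indicator of any bounded domain. Another example is the number of eigenvalues in the disk $\{|\lambda|<\rho\}$, averaged uniformly over any window $0<\rho_1<\rho<\rho_2$.

***The effective problem for the variance.*** Consider a Galton–Watson tree with Poisson($c$) offspring and two independent couplings $J,J'$ on each edge. For $\eta>0$, the root block $\Gamma=\Gamma^\eta(z)$ of the Hermitized resolvent, constructed in Section S4, satisfies

$$\Gamma=\Big(M_\eta-\sum_{r}\mathsf J_r\Gamma_r\mathsf J_r^T\Big)^{-1},\qquad M_\eta=\begin{pmatrix}\eta&z\\ \bar z&-\eta\end{pmatrix},\qquad \mathsf J=\begin{pmatrix}0&J\\J'&0\end{pmatrix}. \tag{3}$$

The sum runs over the children of the root. Up to constant diagonal factors, this is the cavity equation of [4,6]. Let $\Gamma'$ belong to an independent tree, and let $\mathsf J$ be independent of both trees. The site and edge terms are

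$$w_s^\eta(z)=-\tfrac12\ln|\det\Gamma|,\qquad w_e^\eta(z)=\tfrac12\ln\big|\det(1-\Gamma\mathsf J\Gamma'\mathsf J^T)\big|. \tag{4}$$

The same trees and couplings are used for all $z$ and $\eta$.

**Theorem 1.** *Assume (1).*

*(i) For every $z\neq0$, $w_s^\eta(z)$ and $w_e^\eta(z)$ converge in $L^2$ as $\eta\downarrow0$, to limits $w_s(z)$ and $w_e(z)$.*

*(ii) For every admissible $f$, the integrals $W_s=\int w_s\,dm$ and $W_e=\int w_e\,dm$ exist in $L^2$, and*

$$\lim_{N\to\infty}\frac{\operatorname{Var}\mathcal N_A(f)}N=\kappa_2(f):=\langle W_s^2\rangle-\langle W_s\rangle^2-\frac c2\langle W_e^2\rangle. \tag{5}$$

*Moreover, $N^{-1/2}\big(\mathcal N_A(f)-\langle\mathcal N_A(f)\rangle\big)$ converges in law to a centered Gaussian of variance $\kappa_2(f)$.*

By linearity, the convergence holds jointly for finitely many test functions. Under a mild additional assumption we can also say exactly when the variance is extensive.

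**Corollary.** *Assume (1) and $p_J>0$ almost everywhere. Let $f$ be admissible, continuous and compactly supported. Then $\kappa_2(f)=0$ if and only if $f(\lambda)+f(-\lambda)+f(\bar\lambda)+f(-\bar\lambda)\equiv0$.*

For Gaussian couplings, every smoothed count in a nonempty bounded domain $D$ therefore has variance of order $N$. The difference of the corresponding counts in $D$ and $-D$ has variance $o(N)$.

To compare with [6], formally take for $f$ the indicator of the interior of a contour $\gamma$. Stokes' theorem gives $W_s=-\oint_\gamma\frac{dz}{2\pi i}\operatorname{Tr}[\Gamma^{-1}\partial_z\Gamma]$, and a similar expression for $W_e$. Equation (5) then becomes the formula for $\kappa_2$ in [6], except that the July 2020 version prints a plus sign before the edge term. The dilute limit confirms the minus sign. Isolated edges give a variance $\frac c2N\langle W_e^2\rangle$, while $\operatorname{Var}W_s\approx c\langle W_e^2\rangle$.

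***The method for removing the regularizer.*** Let $s_k$ be the singular values of $z-A$, and set

$$U^\eta(z)=\frac12\sum_k\ln(s_k^2+\eta^2),\qquad n_\eta(z)=\sum_k\frac{\eta^2}{s_k^2+\eta^2}.$$

Then

$$U^\eta(z)-U(z)=\int_0^\eta n_t(z)\,\frac{dt}t. \tag{6}$$

The exchange of limits follows from a bound on $n_\eta$ at all scales. With $a=1/4000$, which we have not optimized, put

$$\varepsilon_z(\eta)=\min\big\{1,\ (|z|+|z|^{-1})\exp(-|\ln\eta|^{a})\big\}.$$

**Theorem 2.** *Assume (1). There are $C$ and $N_0$, depending only on $c$ and $p_J$, such that for all $N\ge N_0$, $z\ne0$ and $0<\eta\le1$,*

$$\langle n_\eta(z)\rangle+\operatorname{Var}n_\eta(z)\le CN\varepsilon_z(\eta). \tag{7}$$

The variance bound is the essential part. Its proof has three steps.

1. We bound the resolvent by showing that approximate null vectors spread over the giant component. The use of graph expansion for this purpose follows [7], and the statement is related to no-gaps delocalization [11].
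2. We delete about $N^{1/4}$ random rows and columns, which decorrelates typical vertices. This adapts the pinning method [12].
3. We build a bounded flux on directed edges from the derivative of the cavity matrices. Its mean inflow at a vertex equals its mean outflow, by mass transport [13]. Convexity shows that the inflow is at least the outflow, up to small errors. The independence of $J_{ij}$ and $J_{ji}$ makes this inequality strict unless the off-diagonal part of the derivative is small.

Convexity defects were used for a different stability problem on trees in [14]. All proofs are in the Supplemental Information.

***Conclusions.*** Under (1), the cavity solution determines the typical fluctuations of the log-determinant at every $z\ne0$, and of every smoothed eigenvalue count. The result holds for each fixed $c\neq1$ and involves no expansion in $c$ or $1/c$. The smoothing scale is held fixed as $N\to\infty$. We have not proved (5) for a sharp contour, nor the rate function proposed in [6].

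## Supplemental Information

### S1. Notation and elementary estimates

Unless stated otherwise, $C$ and $\kappa$ are positive constants depending only on $c$ and $p_J$, and $N$ is large. We write $\mathcal G$ for the weighted graph, $d_i$ for its degrees, and $X=z-A$. Let

$$H=\begin{pmatrix}\eta&X\\X^\dagger&-\eta\end{pmatrix}=H_0+\eta\sigma,\qquad\sigma=\operatorname{diag}(1,-1).$$

Its indices are the *rows* $(i,+)$ and the *columns* $(i,-)$ of $X$. Grouped by vertices, $H$ has diagonal blocks $M_\eta$ and off-diagonal blocks $-\mathsf J_{ij}$, where $\mathsf J_{ij}=\left(\begin{smallmatrix}0&A_{ij}\\A_{ji}&0\end{smallmatrix}\right)$.

Given a set $\mathcal D$ of indices, delete them from $H$, invert, and extend the inverse by zeros. Call the result $R$. If $X'$ is the remaining submatrix of $X$, the $++$ and $--$ parts of $R$ are $P$ and $-Q$, where

$$P=\eta(X'X'^\dagger+\eta^2)^{-1},\qquad Q=\eta(X'^\dagger X'+\eta^2)^{-1}.$$

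Define

$$S=\eta R^2=\operatorname{diag}(P,Q),\qquad Y=-\eta\partial_\eta R=\eta R\sigma R,\qquad\text{so that}\quad -S\le Y\le S. \tag{S1}$$

Vertex subscripts on $R,S,Y$ denote $2\times2$ blocks, and Greek subscripts denote entries. Deleting one more index $\beta$ has the effect

$$R_{\alpha\alpha}\mapsto R_{\alpha\alpha}-|R_{\alpha\beta}|^2/R_{\beta\beta}. \tag{S2}$$

For the matrix with $\mathcal D$ deleted, put

$$n^{\mathcal D}=\tfrac12\eta\partial_\eta\ln|\det H|=\tfrac\eta2\operatorname{Tr}S=\tfrac12\operatorname{Tr}\frac{\eta^2}{H_0^2+\eta^2}.$$

Thus $n^\emptyset=n_\eta$. By interlacing, deleting one index changes $n^{\mathcal D}$ by at most $1$.

For a functional $F$, let $\nabla_iF=F(\mathcal G)-F(\mathcal G-i)$. Exposing the vertices one at a time, the Efron–Stein inequality gives

$$\operatorname{Var}F\le\sum_i\langle(\nabla_iF)^2\rangle. \tag{S3}$$

Hence $n_\eta\le N$ and $\operatorname{Var}n_\eta\le4N$. In proving bounds by $C\varepsilon_z(\eta)$ we may therefore assume that

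$$\eta\text{ is small and }|\ln|z||\le|\ln\eta|^a, \tag{S4}$$

and it is enough to obtain $C\exp(-|\ln\eta|^a)$.

**Lemma 1.** *The following hold conditionally on the unweighted graph.*

*(a) For fixed $w\in\mathbb C^d$, $\ \mathbb P\big(|z-\sum_{j\le d}J_jw_j|\le t\big)\le C\big((d+1)t/|z|\big)^{1/2}$.*

*(b) For every vertex set $B$, $\ \langle|\det X_{BB}|^{-1/4}\rangle\le\prod_{i\in B}C(d_i+1)|z|^{-1/4}$.*

*(c) For fixed $\mathcal D$, $\ \mathbb P(|\det R_{ii}|\ge t^{-2})\le C\big((d_i+1)t/|z|\big)^{1/2}$.*

*Proof.* (a) We may assume $t\le|z|/2$ and $\omega=\max|w_j|>0$. The bounded density gives the bound $Ct/\omega$. The event also forces $\omega\sum|J_j|\ge|z|/2$, which has probability at most $Cd\omega/|z|$. Take the geometric mean.

(b) The determinant is a product of successive Schur complements. Each has the form $z-\sum_jA_{ij}w_j$, with $w$ determined by earlier rows. Integrate (a), starting from the last row.

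(c) We may assume that neither index of $i$ is deleted. Let $\xi$ be row $i$ of $X$, and let $Q'$ be $Q$ after deleting that row. By (S2), $|\det R_{ii}|=P_{ii}Q'_{ii}$. Also

$$P_{ii}^{-1}=\eta+\xi Q'\xi^\dagger\ge|\xi Q'e_i|^2/Q'_{ii}.$$

Hence $|\det R_{ii}|^{-1}\ge|z-\sum_jA_{ij}Q'_{ji}/Q'_{ii}|^2$, and (a) applies. ∎

### S2. The size of the resolvent

After deletions, $P$ or $Q$ can be very large. We control their product.

**Proposition 1.** *Let $0<\eta\le1$, let $L$ exceed a large constant, and let $|\ln|z||\le L$. Fix $\mathcal D$ with $|\mathcal D|\ln(e/\eta)\le Ne^{-2L}$. With probability at least $1-Ce^{-L}$, there are $p_*,q_*>0$ with $p_*q_*\le e^{L^{11}}$ such that $P_{ii}\le p_*$ and $Q_{ii}\le q_*$ for all but at most $CNe^{-L}$ vertices.*

*Proof.* Call an event *likely* if it fails with probability at most $Ce^{-L}$. Let $\mathcal C$ be the union of the components with more than $L^2$ vertices.

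*Step 1: small components.* Let $B$ be a component with $|B|\le L^2$. By Lemma 1(b) and Markov's inequality, $|\det X_{BB}|\ge e^{-5L^3}$ and $\|X_{BB}\|\le e^{3L}$, except with conditional probability $2e^{-2L}$. These bounds imply $\|X_{BB}^{-1}\|\le e^{8L^3}$. The small components meeting $\mathcal D$ contain at most $L^2|\mathcal D|\le Ne^{-L}$ vertices. It is therefore likely that

$$P_{ii},Q_{ii}\le\eta e^{16L^3}\quad\text{for all but at most }2Ne^{-L}\text{ vertices outside }\mathcal C. \tag{S5}$$

If $L\ge\sqrt N$, then $\mathcal C$ is empty. If $c<1$, component sizes have exponential tails, so $|\mathcal C|\le Ne^{-L}$ is likely. In both cases we are done. From now on $c>1$ and $L<\sqrt N$. Let $\vartheta>0$ solve $1-e^{-c\vartheta}=\vartheta$.

*Step 2: expansion.* Let $\partial B$ be the set of vertices outside $B$ with a neighbor in $B$. We claim it is likely that $|\mathcal C|\le\frac65\vartheta N$ and

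$$|\partial B|\ge\frac{|B|}{3L^3}\quad\text{for all }B\subset\mathcal C\text{ with }2Ne^{-L}\le|B|\le\tfrac23\vartheta N. \tag{S6}$$

For a large constant $k$, the number of vertices in components larger than $k$ has mean at most $\frac{11}{10}\vartheta N$. Changing one edge changes it by at most $2k$. The martingale Bernstein inequality gives the bound on $|\mathcal C|$, except with probability $e^{-\kappa N}$.

For $s\le\frac23\vartheta N$, the usual exploration process [15] shows that the component of a given vertex has size $s$ with probability at most

$$\mathbb P\big(\mathrm{Bin}(N-1,1-(1-c/N)^s)=s-1\big)\le e^{-\kappa s}.$$

For a fixed set of size $s$, being connected with exactly $j$ outgoing edges is at most $(2cs)^j/j!$ times as probable as being a component. Choose $b>0$ so small that $\sum_{j\le bs}(2cs)^j/j!\le e^{\kappa s/2}$.

Call a vertex *bad* if it lies in a connected set of size $s\in(L^2,\frac23\vartheta N]$ with at most $bs$ outgoing edges. A vertex is bad with probability at most $\sum_{s>L^2}e^{-\kappa s/2}\le e^{-2L}$. So it is likely that at most $Ne^{-L}$ vertices are bad. It is also likely that at most $Ne^{-2L}$ edges touch vertices of degree greater than $L$.

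Now take $B$ as in (S6). The connected components of $B$ that contain a non-bad vertex cover at least half of $B$. Such a component, of size $s$, has at least $s/L^2$ outgoing edges. For $s>L^2$ this follows from the definition of bad. For $s\le L^2$ it holds because $B\subset\mathcal C$. Thus $|\partial B|\ge\big(|B|/(2L^2)-Ne^{-2L}\big)/L$, which gives (S6).

*Step 3: few cancellations.* For $\tau\ge\eta$, let $B(\tau)=\{i\in\mathcal C:Q_{ii}>\tau\}$. We show that the following statement is likely.

> (∗) Whenever $\tau\geq\eta$ and $s=|B(\tau)|\ge Ne^{-L}$, fewer than $s/L^4$ vertices outside $B(\tau)$ have a neighbor in $B(\tau e^{L^6})$.

Put $h_i=1+d_i+\sum_j|X_{ij}|$. It is likely that $\sum_ih_i^2\le Ne^{3L}$. There are at most $e^{(L+1)s}$ vertex sets of size $s\ge Ne^{-L}$. When $\sum_i(d_i+1)\le Ne^{3L}$, each of them satisfies $\prod_{i\in B}(d_i+1)\le e^{4Ls}$. By Lemma 1(b) and a union bound, it is likely that $|\det X_{BB}|\ge e^{-CLs}$ for all these sets.

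Let $\tilde X$ be $X$ with the rows in $\mathcal D$ multiplied by $\eta$. By our assumption on $\mathcal D$, also $|\det\tilde X_{BB}|\ge e^{-CLs}$. Consider the set of Gaussian integer vectors

$$\mathcal U_B=\{u\in(\mathbb Z+\mathrm i\mathbb Z)^B:\|\tilde X_{BB}u\|\le3\sqrt s\,e^{2L}\}.$$

The unit cubes centered at its points have disjoint images under $\tilde X_{BB}$. These images have volume $|\det\tilde X_{BB}|^2$ and lie in a ball of radius $4\sqrt s\,e^{2L}$ in $\mathbb R^{2s}$. Hence $|\mathcal U_B|\le e^{C_1Ls}$ for a constant $C_1$.

Say that $i\notin B$ *cancels* $u$ if $|X_{iB}u|\le e^{3L}$, although $i$ has a neighbor $j\in B$ with $|u_j|\ge e^{L^6/3}$. Fix $B$, and condition on the unweighted graph and the rows in $B$. This determines $\mathcal U_B$. The other rows are independent, and each cancels a given $u$ with probability at most $e^{-L^6/4}$. With $\ell=\lceil s/(8L^4)\rceil$, the probability that $\ell$ rows cancel $u$ is at most

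$$\binom N\ell e^{-\ell L^6/4}\le e^{-sL^2/40}.$$

Sum this over $u\in\mathcal U_B$ on the event $|\mathcal U_B|\le e^{C_1Ls}$, and then over $B$. It is likely that, for all these $B$, no $u\in\mathcal U_B$ is cancelled by $s/(8L^4)$ or more rows.

Suppose that these likely events hold and that (∗) fails for $B=B(\tau)$. Discarding deleted rows leaves a set $Z\subset\mathcal C\setminus B$ of at least $s/(2L^4)$ vertices, each with a neighbor $j(i)\in B(\tau e^{L^6})$.

Let $x$ be an auxiliary complex Gaussian vector with covariance $Q/\tau$. Since $X'QX'^\dagger\le\eta$, every undeleted row satisfies $\mathbb E_x|(Xx)_i|^2\le1$. Moreover, $\mathbb E_x|x_j|^2$ is at most $1$ on $\mathcal C\setminus B$ and at most $\eta^{-2}$ everywhere. It follows that

$$\mathbb E_x\|\tilde X_{B\cup Z,B}\,x_B\|^2\le\sum_ih_i^2\le se^{4L}.$$

Each inequality $|x_{j(i)}|^2\ge e^{L^6}/10$ fails with probability at most $1/10$. So some realization satisfies at least half of these inequalities and has $\|\tilde X_{B\cup Z,B}\,x_B\|^2\le2se^{4L}$.

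Round $x_B$ to the nearest lattice point $u$. Then $\|\tilde X_{B\cup Z,B}\,u\|\le3\sqrt s\,e^{2L}$. Thus $u\in\mathcal U_B$, and at most $9se^{-2L}$ rows in $Z$ have $|X_{iB}u|>e^{3L}$. At least $s/(8L^4)$ rows therefore cancel $u$, a contradiction.

*Step 4: conclusion.* If $\tau\geq\eta$ and $B(\tau e^{L^6})$ has size in the range of (S6), then (∗) and (S6) give

$$|B(\tau)|\ge\Big(1+\frac1{4L^3}\Big)|B(\tau e^{L^6})|.$$

Let $q_0$ be the least $\tau\ge\eta$ with $|B(\tau)|\le\frac23\vartheta N$, and set $q_*=q_0e^{6L^{10}}$. Iterating $\lceil5L^4\rceil$ times shows that $|B(q_*)|<2Ne^{-L}$. The same argument for $X^\dagger$ defines $p_0$ and $p_*$. By (S5), only $p_0q_0$ remains to be bounded.

Both $p_0$ and $q_0$ are at most $1/\eta$. If either equals $\eta$, then $p_0q_0\le1$. Otherwise each of the conditions $P_{ii}\ge p_0$ and $Q_{ii}\ge q_0$ holds at more than $\frac23\vartheta N$ vertices of $\mathcal C$. Then

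$$|\det R_{ii}|\ge P_{ii}Q_{ii}\ge p_0q_0$$

at $\frac2{15}\vartheta N$ or more vertices. By Lemma 1(c) and Markov's inequality, it is likely that $p_0q_0\le e^{6L}$. ∎

Assume (S4), and take $\mathcal D=\emptyset$ and $L=|\ln\eta|^{1/11}$. We have $n_\eta=\eta\operatorname{Tr}P=\eta\operatorname{Tr}Q$ and $\min(p_*,q_*)\le\eta^{-1/2}$. Therefore

$$\langle n_\eta\rangle\le CN\exp(-|\ln\eta|^{1/11}). \tag{S7}$$

This proves the bound on the mean in Theorem 2. Since $\operatorname{Var}n_\eta\le N\langle n_\eta\rangle$, it also proves the variance bound when $|\ln\eta|\ge(\ln N)^{20}$.

### S3. Stability of the cavity equations

Choose $\theta_+,\theta_-$ independently and uniformly in $[0,N^{-3/4}]$. Form $\mathcal D$ by including each row with probability $\theta_+$ and each column with probability $\theta_-$, independently of each other and of $A$. Let $o$ be the vertex $1$ and set $\chi_\eta=\nabla_on^{\mathcal D}$, so that $|\chi_\eta|\le2$.

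**Proposition 2.** *If $z\neq0$ and $\exp(-(\ln N)^{20})\le\eta\le1$, then $\langle\chi_\eta^2\rangle\le C\varepsilon_z(\eta)$.*

This completes the proof of Theorem 2. Indeed, $|n_\eta-n^{\mathcal D}|\le|\mathcal D|$, so (S3), applied conditionally on $\mathcal D$, gives

$$\operatorname{Var}n_\eta\le2N\langle\chi_\eta^2\rangle+2\langle|\mathcal D|^2\rangle\le CN\varepsilon_z(\eta)+C\sqrt N.$$

In this range of $\eta$ the first term dominates.

*Proof of Proposition 2.* Assume (S4) and set

$$T=|\ln\eta|^{1/20},\qquad L_1=T^{1/150},\qquad L_2=T^{1/12}.$$

Then $T$ is large, $\max(\eta,1/N)\le e^{-T}$, and $|\ln|z||\le L_1$.

*Step 1: decorrelation.* Let $\rho_{\alpha\beta}=|R_{\alpha\beta}|^2/(S_{\alpha\alpha}S_{\beta\beta})$, and define $\rho'_{\alpha\beta}$ in the same way with $Y$ in place of $R$. Both are set to zero if an index is deleted.

Fix $A$ and $\theta_-$, and condition on $\alpha\notin\mathcal D$. By (S2), deleting a row $\beta\neq\alpha$ changes $\ln S_{\alpha\alpha}$ by $\ln(1-\rho_{\alpha\beta})$ if $\alpha$ is a row, and by $\ln(1+\rho_{\alpha\beta})$ if $\alpha$ is a column. For fixed $\alpha$ these changes all have the same sign, and their moduli are at least $\frac12\min(\rho_{\alpha\beta},1)$. The sum of their expectations is the $\theta_+$-derivative of the expectation of $\ln S_{\alpha\alpha}$.

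The variable $\ln S_{\alpha\alpha}$ stays in an interval of length $\ln(1+\|X\|^2/\eta^2)$. Integrating over $\theta_+$, and then repeating the argument for columns, gives

$$\sum_{\beta\ne\alpha}\langle\min(\rho_{\alpha\beta},1)\rangle\le CN^{3/4}(\ln N)^{20}.$$

Conjugate (S1) by the diagonal matrix with entries $S_{\alpha\alpha}^{-1/2}$ on the undeleted indices. The resulting matrices satisfy $\operatorname{Tr}(\tilde S-\tilde Y)(\tilde S+\tilde Y)\ge0$. Hence

$$\sum_{\alpha,\beta}\rho'_{\alpha\beta}\le\operatorname{Tr}\tilde S^2\le2N+\sum_{\alpha\neq\beta}\min(\rho_{\alpha\beta},1).$$

By exchangeability and Markov's inequality, indices at two distinct vertices satisfy

$$\mathbb P\big(\rho_{\alpha\beta}+\rho'_{\alpha\beta}>e^{-T/10}\big)\le Ce^{-T/10}. \tag{S8}$$

*Step 2: the approximate recursion.* We need some $2\times2$ algebra. Call a Hermitian matrix $Z$ *signed* if $Z^{++}\ge0\ge Z^{--}$, and put $[Z]=\operatorname{diag}(Z^{++},-Z^{--})$. A signed matrix has $|\det Z|=|Z^{++}Z^{--}|+|Z^{+-}|^2$. If it is invertible, its inverse is signed and

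$$[Z^{-1}]=Z^{-1}[Z]Z^{-1},\qquad\operatorname{Tr}\big([Z][Z^{-1}]\big)\le2. \tag{S9}$$

The matrix $-\mathsf JZ\mathsf J^T$ is also signed, with $[-\mathsf JZ\mathsf J^T]=\mathsf J[Z]\mathsf J^T$. Finally, $S_{ii}=[R_{ii}]$.

Let $R^\circ,S^\circ,Y^\circ$ belong to $\mathcal G-o$. Write

$$\Gamma_r=R^\circ_{rr}=\begin{pmatrix}p_r&\bar g_r\\g_r&-q_r\end{pmatrix},\qquad S_r=[\Gamma_r],\qquad Y_r=Y^\circ_{rr},\qquad\mathsf J_r=\mathsf J_{or}.$$

Let $V$ consist of the neighbors of $o$ and the vertex $2$. Call a set $I$ of neighbors *full* if it omits at most one neighbor. For $L\in\{L_1,L_2\}$ put $K=e^{L^{11}}$, and let $\Omega(L)$ be the event that:

- $d_o\le L$, the vertex $2$ is not adjacent to $o$, no index at $V\cup\{o\}$ is deleted, and the couplings at $o$ have modulus at most $K$;
- for all $r,t\in V$, we have $p_rq_t\le K^2$, $|g_r|\le K$ and $\eta p_r,\eta q_r\le e^{-T/2}$;
- $\rho_{\alpha\beta}+\rho'_{\alpha\beta}\le e^{-T/10}$ in $\mathcal G-o$, for indices at distinct vertices of $V$;
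- $|z-\sum_{r\in I}A_{or}A_{ro}g_r|\ge1/K$ for every full $I$.

Then $\Omega(L_1)\subset\Omega(L_2)$, and

$$\mathbb P(\Omega(L)^c)\le Ce^{-L}. \tag{S10}$$

To see this, note that probability bounds for $R$ and $Y$ transfer to $R^\circ$ and $Y^\circ$. One conditions on $o$ being isolated, which has probability at least $e^{-2c}$. Also, the edges at $o$ are independent of $\mathcal G-o$.

The bound on $p_rq_t$ follows from Proposition 1 and exchangeability, since $|\mathcal D|\le\sqrt N$ except with probability $CN^{-1/4}$. The bound on $g_r$ follows from Lemma 1(c). The bounds on $\eta p_r,\eta q_r$ follow from (S7) and $n^{\mathcal D}\le n_\eta+|\mathcal D|$. The last two conditions follow from (S8) and Lemma 1(a).

On $\Omega(L)$ we change gauge. Multiply all blocks of $R,S,Y$, in all the subgraphs considered, on both sides by $\operatorname{diag}(\tau^{1/2},\tau^{-1/2})$. In $H$ this amounts to replacing $(\eta,-\eta)$ by $(\eta/\tau,-\eta\tau)$. The couplings, $z$, and the off-diagonal entries of each block are unchanged.

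Take $\tau=K/\max_Vp_r$ if $\max_Vp_r>K$, take $\tau=\max_Vq_r/K$ if $\max_Vq_r>K$, and otherwise take $\tau=1$. In this gauge:

- all entries of $\Gamma_r,S_r,Y_r$, $r\in V$, have modulus at most $K$;
- entries of $R^\circ,Y^\circ$ between distinct vertices of $V$ have modulus at most $Ke^{-T/20}$;
- both regularizers are at most $e^{-T/2}$.

We write $\approx$ for equality up to $K^Ce^{-T/40}$ in this gauge.

Keep only the edges from $o$ to a full set $I$, and mark the resulting matrices by a superscript $I$. For $v\in V\setminus I$, the Schur complement formulas in the original gauge are

$$R^I_{oo}=\Big(M_\eta-\sum_{r,t\in I}\mathsf J_rR^\circ_{rt}\mathsf J_t^T\Big)^{-1},\qquad R^I_{vv}=\Gamma_v+\sum_{r,t\in I}R^\circ_{vr}\mathsf J_r^TR^I_{oo}\mathsf J_tR^\circ_{tv}.$$

We differentiate these formulas in $\eta$ first and change gauge afterwards. Put

$$G_I=\Big(M_0-\sum_{r\in I}\mathsf J_r\Gamma_r\mathsf J_r^T\Big)^{-1},\qquad\hat S_r=\mathsf J_rS_r\mathsf J_r^T,\qquad\hat Y_r=\mathsf J_rY_r\mathsf J_r^T.$$

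The last condition of $\Omega(L)$ gives $|\det G_I^{-1}|\geq K^{-2}$, so $\|G_I^{\pm1}\|\le K^C$. Using (S9), we obtain

$$\begin{gathered}R^I_{oo}\approx G_I,\qquad Y^I_{oo}\approx G_I\sum_{r\in I}\hat Y_r\,G_I,\qquad S^I_{oo}\approx G_I\sum_{r\in I}\hat S_r\,G_I,\\ (R^I_{vv},Y^I_{vv},S^I_{vv})\approx(\Gamma_v,Y_v,S_v).\end{gathered} \tag{S11}$$

We write $G$ for $G_I$ when $I$ contains all the neighbors.

*Step 3: the flux.* For Hermitian $y$ and positive semidefinite $s$, define

$$\Psi(y,s)=\operatorname{Tr}(s^{1/2}ys^{1/2})_+=\max_{0\le w\le s}\operatorname{Tr}(wy).$$

The second form shows that $\Psi$ is nonnegative, monotone, subadditive in $y$ and superadditive in $s$. The first shows that it is Lipschitz in $y$ and $\frac12$-Hölder in $s$, with constants polynomial in the norms. It also gives $\Psi(EyE^\dagger,s)=\Psi(y,E^\dagger sE)$ for every matrix $E$.

Let $(i,j)$ be a directed edge. Primes denote diagonal blocks in the graph with the edge $\{i,j\}$ removed. Set

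$$\Theta_{ij}=\mathsf J_{ij}^T\big(1-R'_i\mathsf J_{ij}R'_j\mathsf J_{ij}^T\big)^{-1},\qquad\Phi_{ij}=\int_{-1}^1\Psi\big(\Theta_{ij}(Y'_i-\lambda S'_i)\Theta_{ij}^\dagger,\,S'_j\big)\,d\lambda.$$

If an index of $i$ or $j$ is deleted, set $\Phi_{ij}=0$. The flux $\Phi_{ij}$ is gauge invariant, and $\Theta_{ji}=\Theta_{ij}^\dagger$.

The flux is bounded. The matrix $Z=(R'_i)^{-1}-\mathsf J_{ij}R'_j\mathsf J_{ij}^T$ is signed and invertible, and $\Theta_{ij}=\mathsf J_{ij}^TZ^{-1}(R'_i)^{-1}$. By (S1) and (S9), the integrand is at most

$$2\operatorname{Tr}\big(Z^{-1}[(R'_i)^{-1}]Z^{-1}\mathsf J_{ij}S'_j\mathsf J_{ij}^T\big)\le2\operatorname{Tr}\big(Z^{-1}[Z]Z^{-1}[Z]\big)\le4.$$

Thus $0\le\Phi_{ij}\le8$.

On $\Omega(L)$ we have $\Theta_{or}\approx\mathsf J_r^TGG_I^{-1}$, where $I$ omits $r$. Put $Z_r=G(\hat Y_r-\lambda\hat S_r)G$. With sums over neighbors of $o$, (S11) yields

$$\Phi_{ro}\approx\int_{-1}^1\Psi\Big(Z_r,\sum_{t\ne r}\hat S_t\Big)d\lambda,\qquad\Phi_{ot}\approx\int_{-1}^1\Psi\Big(\sum_{r\ne t}Z_r,\hat S_t\Big)d\lambda.$$

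By superadditivity, $\sum_r(\Phi_{ro}-\Phi_{or})\ge\Lambda-K^Ce^{-T/40}$, where

$$\Lambda=\sum_t\int_{-1}^1\Big\{\sum_{r\ne t}\Psi(Z_r,\hat S_t)-\Psi\Big(\sum_{r\ne t}Z_r,\hat S_t\Big)\Big\}d\lambda.$$

The quantity $\Lambda$ is gauge invariant. Each expression in braces is nonnegative, by subadditivity.

The total inflow over all vertices equals the total outflow. By exchangeability, $\langle\sum_r(\Phi_{ro}-\Phi_{or})\rangle=0$. Taking $L=L_2$ and using (S10), we get

$$\langle\Lambda\,\mathbf 1_{\Omega(L_2)}\rangle\le e^{CL_2^{11}-T/40}+8\langle d_o\mathbf 1_{\Omega(L_2)^c}\rangle\le Ce^{-L_2/2}. \tag{S12}$$

*Step 4: an off-diagonal derivative forces a loss of flux.* From now on $L=L_1$. Put $\delta=\exp(-L_1^{12})$, so that every fixed power of $K$ is at most $1/\delta$ for large $T$. Call $r\ne o$ *active* if $|Y_r^{-+}|\ge\delta$, and let $\pi_0$ be the probability that a given vertex is active.

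The neighbors of $o$ are sampled independently of $\mathcal G-o$ and $\mathcal D$. By Jensen's inequality, with probability at least $\kappa\pi_0^3-C/N$ the vertex $o$ has exactly three neighbors $r<r'<t$, all active. Condition on this event, on the neighbors, on $\mathcal G-o$ and on $\mathcal D$.

Let $\lambda_r\in[-1,1]$ be the least number with $Y_r\le\lambda_rS_r$. Then $\lambda_rS_r-Y_r=v_rv_r^\dagger$ for a vector with $|v_r^+v_r^-|\ge\delta$. Define $\lambda_{r'}$ and $v_{r'}$ in the same way. We have

$$\det(\mathsf J_rv_r,\mathsf J_{r'}v_{r'})=A_{or}A_{r'o}\,v_r^-v_{r'}^+-A_{ro}A_{or'}\,v_r^+v_{r'}^-. \tag{S13}$$

One of $|v_r^-v_{r'}^+|$ and $|v_r^+v_{r'}^-|$ is at least $\delta$. The couplings are independent and have bounded density. So, with conditional probability at least $1-C\delta^{1/2}\ge\frac12$, all six couplings at $o$ have modulus at least $\delta^{1/2}$ and (S13) has modulus at least $\delta^2$. These conditions are gauge invariant.

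Suppose that they hold together with $\Omega(L_1)$. By symmetry we may take $\lambda_r\ge\lambda_{r'}$. Then

$$\lambda_r(\hat S_r+\hat S_{r'})-\hat Y_r-\hat Y_{r'}\ \ge\ \mathsf J_rv_rv_r^\dagger\mathsf J_r^T+\mathsf J_{r'}v_{r'}v_{r'}^\dagger\mathsf J_{r'}^T\ \ge\ \delta^5(\hat S_r+\hat S_{r'}).$$

The second inequality holds because the middle matrix has determinant at least $\delta^4$ and trace at most $K^C$. Hence $Z_r+Z_{r'}\le0$ for $\lambda\in[\lambda_r-\delta^5,\lambda_r]$. This interval lies in $[-1,1]$ by (S1), and $\Psi(Z_r+Z_{r'},\hat S_t)$ vanishes on it.

An active vertex has $pq\ge\delta^2$, by (S1). Therefore $\hat S_r,\hat S_t\ge\delta^4$ and $G\hat S_tG\ge\delta^5$. Testing on a null vector of $\hat Y_r-\lambda_r\hat S_r$ gives

$$\Psi(Z_r,\hat S_t)=\Psi(\hat Y_r-\lambda\hat S_r,G\hat S_tG)\ge\delta^9(\lambda_r-\lambda).$$

Integrating over the interval, we find $\Lambda\ge\delta^{19}/2$.

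Now compare with (S10) and (S12). Since $L_1^{12}=o(L_2)$,

$$\tfrac\kappa2\pi_0^3\le C/N+Ce^{-L_1}+C\delta^{-19}e^{-L_2/2}\le Ce^{-L_1}.$$

Thus $\pi_0\le Ce^{-L_1/3}$.

*Step 5: conclusion.* Let $g=R_{oo}^{-+}$ and $\zeta=(R_{oo}^{-1})^{-+}$, so that $g=\zeta|\det R_{oo}|$. On $\Omega(L_1)$ we have $|g|,|\zeta|\ge K^{-C}$ and

$$2\chi_\eta=-\eta\partial_\eta\ln|\det R_{oo}|=\frac{\eta\partial_\eta\zeta}\zeta+\frac{Y_{oo}^{-+}}g,\qquad\eta\partial_\eta\zeta\approx\sum_r\hat Y_r^{-+}.$$

If no neighbor is active and $|Y_{oo}^{-+}|\le2\delta$, then $|\chi_\eta|\le K^C\delta\le e^{-L_1}$.

Some neighbor is active with probability at most $c\pi_0$. The block $Y_{oo}$ has the same law as $Y_{22}$, and $Y_{22}\approx Y_2$ on $\Omega(L_1)$ by (S11). So $|Y_{oo}^{-+}|>2\delta$ has probability at most $\pi_0+Ce^{-L_1}$. Since $|\chi_\eta|\le2$, we conclude that

$$\langle\chi_\eta^2\rangle\le Ce^{-L_1/3}\le C\exp(-|\ln\eta|^a).\qquad∎$$

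### S4. Fluctuations at a fixed regularizer

Here $\eta>0$ is fixed, and constants may also depend on $\eta$, $z$ and the approximations used. Unless stated otherwise, $\mathcal D=\emptyset$. The local limit follows [16], and the Gaussian limit is of the kind proved in [8,9]. We give the argument in order to identify the variance.

*The local limit.* Erase every edge that has a coupling of modulus greater than $k$ or an endpoint of degree greater than $k$. On both the graph and the tree, the resulting operator $H$ is bounded and satisfies $H^2\ge\eta^2$. Its inverse $R^{(k)}$ is therefore a uniform limit of polynomials in $H$.

On the graph, $R-R^{(k)}$ has norm at most $2/\eta$. Its expected rank is at most $\epsilon_kN$, with $\epsilon_k\to0$ uniformly in $N$. By exchangeability,

$$\langle\|R_{oo}-R^{(k)}_{oo}\|^2\rangle\le C\epsilon_k. \tag{S14}$$

Balls of fixed radius around finitely many vertices converge in total variation to those of independent weighted Galton–Watson trees. Hence the root blocks of $R^{(k)}$ on the tree form a Cauchy sequence in $L^2$. Their limit defines $\Gamma^\eta(z)$.

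The blocks $R_{ii}$ converge in law to independent copies of $\Gamma^\eta(z)$. The convergence is joint with the neighborhoods and joint in finitely many $(z,\eta)$. By the same rank estimate, the deletions of Section S3 do not affect it. Also $\langle\|R_{12}\|^2\rangle\le C/N$, so the Schur complement formula gives (3).

Let $\nabla_{12}F$ be the change in $F$ when the edge $\{1,2\}$ goes from absent to present, with fresh couplings. We have $\nabla_oU^\eta=-\frac12\ln|\det R_{oo}|$. Similarly, $2\nabla_{12}U^\eta$ is the logarithm of the modulus of a $4\times4$ determinant formed from $\mathsf J_{12}$ and the resolvent blocks at $1,2$. Consequently

$$\nabla_oU^\eta(z)\to w_s^\eta(z),\qquad\nabla_{12}U^\eta(z)\to w_e^\eta(z) \tag{S15}$$

in law. All moments converge as well, because

$$\|R_{oo}\|\le\frac1\eta,\qquad\|R_{oo}^{-1}\|\le\eta+|z|+\frac1\eta\sum_r\|\mathsf J_r\|^2,\qquad|\nabla_{12}U^\eta|\le2\ln\Big(1+\frac{\|\mathsf J_{12}\|}\eta\Big). \tag{S16}$$

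**Proposition 3.** *If $m$ has finite support, Theorem 1(ii) holds for $F=\int U^\eta\,dm$, with $w_s^\eta,w_e^\eta$ in place of $w_s,w_e$.*

*Proof.* Let $F=\sum_{\mathcal E}F_{\mathcal E}$ be the orthogonal Hoeffding decomposition with respect to the independent variables attached to unordered pairs of vertices. Let $v(\mathcal E)$ be the number of vertices covered by the set of pairs $\mathcal E$. For any square-integrable $F$ invariant under relabeling,

$$\begin{aligned}\sum_{\mathcal E}v(\mathcal E)\langle F_{\mathcal E}^2\rangle&=N\big\langle\operatorname{Var}(\nabla_oF\mid\mathcal G-o)\big\rangle,\\ \sum_{\mathcal E}|\mathcal E|\langle F_{\mathcal E}^2\rangle&=\Big(\frac{cN}2+O(1)\Big)\langle(\nabla_{12}F)^2\rangle.\end{aligned} \tag{S17}$$

Let $\Xi(F)$ be $N^{-1}$ times the second sum, restricted to those $\mathcal E$ that are not trees. Both $\Xi(F)^{1/2}$ and $(\operatorname{Var}F/N)^{1/2}$ are seminorms bounded by $C\|\nabla_{12}F\|_2$.

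We claim that $\Xi(F)\to0$, that $\operatorname{Var}F/N$ converges, and that $F$ satisfies a central limit theorem with this limiting variance. These properties pass to limits in the seminorm $\limsup_N\|\nabla_{12}F\|_2$.

*Polynomial traces.* First let $F$ be a linear combination of traces of polynomials in the matrices $H_0(z)$, with bounded couplings. Up to a constant, $F=\sum_{\mathcal K}f_{\mathcal K}$, summed over connected edge sets of bounded size. Each $f_{\mathcal K}$ is bounded, depends only on the variables of $\mathcal K$, and vanishes unless all edges of $\mathcal K$ are present.

A joint cumulant of such terms vanishes unless their union is connected. It is $O(N^{-e})$ when the union has $e$ edges. So every cumulant of $F$ is $O(N)$. The variance is a polynomial in $N$ and $c/N$, so $\operatorname{Var}F/N$ converges. The central limit theorem follows.

Suppose $\mathcal E$ has $j\ge1$ components. A connected $\mathcal K\supset\mathcal E$ with $u$ additional vertices has at least $u+j-1$ additional edges. Therefore $\|F_{\mathcal E}\|_2\le CN^{1-j-|\mathcal E|/2}$. The isomorphism class of $\mathcal E$ contributes $O(N^{v(\mathcal E)-|\mathcal E|+2-2j})$ to (S17), which is $O(1)$ unless $\mathcal E$ is a tree. Thus $\Xi(F)\to0$.

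*Approximation.* Replacing each $J$ by $J\mathbf 1_{|J|\le k}$ changes $U^\eta$ by a functional whose seminorm tends to zero as $k\to\infty$. This follows from the rank argument for (S14) and the domination (S16).

For bounded couplings, write $U^\eta=\operatorname{Tr}\varphi(H_0)$ with $\varphi(x)=\frac14\ln(x^2+\eta^2)$. Switching on the edge $\{1,2\}$ linearly gives, for every polynomial $\psi$,

$$\|\nabla_{12}\operatorname{Tr}(\varphi-\psi)(H_0)\|_2^2\le C\int|\varphi'-\psi'|^2d\nu_N,$$

with $C$ independent of $\psi$. Here $\nu_N$ is the mean spectral measure at the four indices of the vertices $1,2$, averaged along the interpolation.

Counting closed walks shows that the moments of $\nu_N$ converge and that the moment of order $2j$ is at most $(Cj)^{2j}$. The limit $\nu$ therefore has an exponential moment, and polynomials are dense in $L^2(\nu)$. Since $\varphi'$ is bounded and continuous, the limit of the right side can be made arbitrarily small. This proves the claim.

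*The variance.* Trees satisfy $v(\mathcal E)-|\mathcal E|=1$, and every nonempty $\mathcal E$ satisfies $\big|v(\mathcal E)-|\mathcal E|-1\big|\le2|\mathcal E|$. Subtracting the two identities (S17) gives

$$\frac{\operatorname{Var}F}N=\big\langle\operatorname{Var}(\nabla_oF\mid\mathcal G-o)\big\rangle-\frac c2\langle(\nabla_{12}F)^2\rangle+o(1).$$

The first term is half the mean squared change in $\nabla_oF$ when the edges at $o$ are resampled. The two neighborhoods of $o$ converge to independent trees. By (S15) and (S16), this term tends to $\operatorname{Var}\int w_s^\eta\,dm$, and $\langle(\nabla_{12}F)^2\rangle$ tends to $\langle(\int w_e^\eta\,dm)^2\rangle$. ∎

### S5. Proofs of Theorem 1 and the Corollary

For $z\neq0$ and $\eta\le1$, put $\omega_z(\eta)=\int_0^\eta\varepsilon_z(t)^{1/4}\,dt/t$. Then $\omega_z(\eta)\to0$ as $\eta\downarrow0$, and $\omega_z(1)\le C(1+|\ln|z||)^{1/a}$.

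*Part (i).* With the deletions of Section S3, $\chi_t$ is the derivative in $\ln t$ of $\nabla_o\frac12\ln|\det H|$. Proposition 2 and $|\chi_t|\le2$ give $\|\chi_t\|_4\le C\varepsilon_z(t)^{1/4}$. Integrate between fixed $0<\eta'<\eta$ and let $N\to\infty$. By (S15) and Fatou's lemma,

$$\|w_s^\eta(z)-w_s^{\eta'}(z)\|_4\le C\omega_z(\eta).$$

Join the second tree in (4) to the root of the first by the edge $\mathsf J$. The joined tree has density $d/c$ with respect to the Galton–Watson law, where $d$ is its root degree. By (3), its site term is $w_s^\eta+w_e^\eta$. The Cauchy–Schwarz inequality therefore gives $\|w_e^\eta-w_e^{\eta'}\|_2\le C\omega_z(\eta)$. This proves (i).

*Part (ii).* By (6), Theorem 2 and Minkowski's inequality, $U^\eta(z)-U(z)$ has mean at most $CN\omega_z(\eta)$, and

$$\operatorname{Var}\big(U^\eta(z)-U(z)\big)\le CN\omega_z(\eta)^2.$$

Letting $\eta\downarrow0$ in Proposition 3 and using (i) proves (ii) for finitely supported $m$.

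Taking $\eta=1$ instead, and using (S3) and (S16), we obtain

$$\big(\operatorname{Var}U(z)/N\big)^{1/2}+\|w_s(z)\|_2+\|w_e(z)\|_2\le b(z):=C(1+|\ln|z||)^{1/a}.$$

Similarly, $\langle|U(z)|\rangle\le Nb(z)$. For admissible $f$ we have $\int b^2\,d|m|<\infty$. So (2) holds almost surely, and $W_s,W_e$ exist in $L^2$. The covariances $N^{-1}\operatorname{Cov}(U(z),U(z'))$ converge pointwise, and dominated convergence gives (5).

For the Gaussian limit, sample $k$ independent points from $|m|/\|m\|$. Give each the mass $\pm\|m\|/k$, according to the sign of $m$ there. The potential $f_k$ of this measure satisfies

$$\mathbb E\,\kappa_2(f-f_k)\le\frac{\|m\|}k\int b^2\,d|m|.$$

Hence there are finitely supported measures with $\kappa_2(f-f_k)\to0$. By (5), the central limit theorem for $f_k$ passes to $f$. ∎

*Proof of the Corollary.* The couplings are real and trees are bipartite, so $\Gamma^\eta(\bar z)=\overline{\Gamma^\eta(z)}$ and $\Gamma^\eta(-z)=\sigma\Gamma^\eta(z)\sigma$. Thus $w_s$ and $w_e$ are invariant under both maps. If the symmetrization of $f$ vanishes, so does that of $m=\Delta f/2\pi$. Then $W_s=W_e=0$ and $\kappa_2(f)=0$.

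Conversely, suppose $\kappa_2(f)=0$. Given the unweighted graph, its components contribute independently to $\mathcal N_A(f)$. The expected number of components that are paths on four vertices is of order $N$. So the sum of $f$ over the spectrum of such a path must be almost surely constant.

The characteristic polynomial of the path is $x^4-(b_1+b_2+b_3)x^2+b_1b_3$, where $b_j$ is the product of the two couplings on edge $j$. The vector $(b_1,b_2,b_3)$ has full support in $\mathbb R^3$. Every quadruple $\{\pm\lambda,\pm\bar\lambda\}$ therefore lies in the support of the law of the spectrum. By continuity, the symmetrization of $f$ is constant. Since $f$ has compact support, the constant is zero. ∎
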